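# The Guaranteed Value of Extra Seats in the Many-to-one Stable Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Extra hospital seats never harm the residents in the resident-optimal stable matching, but placing them optimally is NP-hard. We ask how much a budget of seats is guaranteed to help. Consider $n$ residents, strict and complete preferences, and at least $n$ initial seats. The *excess rank* is the total number of positions by which the residents miss their first choices.

First, we show that the guarantee is quadratic in the budget. In every market, $B=\beta n\le n$ extra seats can remove a fraction $\beta^2/2-\beta^4/8$ of the excess rank, and a Las Vegas algorithm places them in expected polynomial time. For every $B<n$, some market allows no more than $\beta^2/2+\beta/(2n)$.

Second, for every fixed rational $\beta\in(0,1)$ and $\varepsilon>0$, it is NP-hard to remove more than a fraction $\beta^2/2+\varepsilon$, even when a fraction $1-\varepsilon$ can be removed. This determines the approximability of the improvement up to a factor $1-\beta^2/4$.

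Finally, we show that capacity reduction has no comparable guarantee, and that $n/2$ extra seats is the threshold for coming within a constant factor of the excess rank of the best assignment that ignores stability.

## 1 Introduction

Centralized admission systems, such as school choice and residency matching, commonly use the deferred acceptance (DA) algorithm of Gale and Shapley [12]. Given the capacities of the hospitals, DA returns the stable matching that all residents like best. The capacities, however, are often a decision too.

Bobbio, Carvalho, Lodi and Torrico [7] studied a planner who distributes $B$ extra seats to minimize the sum of the residents' ranks. They showed that the problem is NP-hard, and that expanding the Majority or Borda winner can be suboptimal already for one seat. These results concern the difficulty of finding an optimal allocation. They say nothing about how good that allocation is, which a planner would like to know before asking for a budget. We therefore study the following question:

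> *What fraction of the distance between the residents and their first choices can $B$ extra seats remove in every market? Can an efficient algorithm do better on the markets where more is possible?*

Without stability, the first part is easy. Giving the $B$ worst-placed of the $n$ residents their first choices removes at least a fraction $B/n$. With stability, a new seat goes to the head of a waiting list, and that resident may gain only one position. We show that the guarantee then drops to about $\frac12(B/n)^2$, and no lower, whatever the number of hospitals and their capacities.

### 1.1 Related Work

Residents weakly benefit from additional seats [13]. The optimal use of this effect was formulated in [8], together with exact methods and heuristics. Abe, Komiyama and Iwasaki [1] proposed a tree search method, and [7] addressed the complexity of minimizing the final sum of ranks.

Other objectives have also been considered. Chen and Csáji [10] minimize the expansion needed for a stable matching that is perfect, efficient or popular. Gokhale et al. [14] modify capacities to match a given pair or to stabilize a given matching. Afacan, Dur and Van der Linden [2] characterize efficient ways of distributing seats. To our knowledge, no earlier work gives a worst-case guarantee or an approximation ratio for the *improvement* in rank.

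The closest techniques come from committee selection. Munagala, Shen and Wang [16] showed that the Chamberlin–Courant score of a random committee is essentially the best that an efficient algorithm can guarantee. Our main results follow the same pattern, and we use their observation that a random alternative improves a rank by an amount quadratic in that rank. In their problem, every alternative has unit cost and serves all voters. In ours, the cost of a hospital depends on the other hospitals chosen, and a partly expanded hospital serves only the residents it prefers.

Section 5 is a resource augmentation result. Caragiannis et al. [9] obtained results of this kind for serial dictatorship with metric costs. Ortega and Klein [17] compare DA with the rank-minimizing assignment at fixed capacities.

### 1.2 Contributions and Organization

Section 2 defines the excess rank $W$ of a market and the gain of an allocation of seats.

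Section 3 contains the main results. Theorem 3.1 gives the quadratic guarantee and a nearly matching example. The algorithm ignores popularity and simply serves waiting lists in random order. The difficulty in its analysis is that the residents with the most to gain may be the least likely to be served, and we control this with a renewal inequality. Theorem 3.2 shows that it is NP-hard to beat $\beta^2/2$, even when the budget can remove almost all of $W$.

Section 4 treats capacity reduction. Section 5 compares the expanded market with the minimum excess rank $W^*$ attainable at the original capacities without stability. Section 6 concludes, and Table 1 summarizes the results.

| Question | Guarantee | Limit |
|---|---|---|
| Fraction of $W$ removed by $\beta n<n$ seats | $\beta^2/2-\beta^4/8$ | $\beta^2/2+\beta/(2n)$ |
| Approximation of the gain, fixed $\beta<1$ | $\beta^2/2-\beta^4/8$ (Las Vegas) | $\beta^2/2+\varepsilon$ is NP-hard |
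| Removing seats | no loss while empty seats remain | one more seat can send every assigned resident to her last choice |
| Excess rank relative to $W^*$ | $\frac{2B}{2B-n}$ for $n/2<B\le n$ | unbounded for $B\le n/2-1$ |

*Table 1. Results for strict and complete lists, with at least $n$ initial seats.*

## 2 Preliminaries and Problem Definition

We use the model of [7]. An instance $\Gamma=\langle\mathcal R,\mathcal H,\succ,\mathbf c\rangle$ has $n$ residents, $m$ hospitals, and capacities $c_j\in\mathbb Z_+$, where zero is allowed. Unless stated otherwise, preferences are strict and complete, and $\sum_jc_j\ge n$. Lists are written from best to worst, and $\mathrm{rank}_i(j)$ is the position of hospital $j$ in the list of resident $i$.

A matching $M$ assigns each resident $i$ to at most one hospital $M(i)$, and at most $c_j$ residents $M(j)$ to each hospital $j$. Being unassigned is worse than any listed hospital.

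The matching is *envy-free* if there is no pair $(i,j)$ such that $i$ prefers $j$ to $M(i)$ and $j$ prefers $i$ to a member of $M(j)$. It is *stable* if, in addition, no resident prefers a hospital with an empty seat to her own. We need the following standard fact (see [5, 18]), whose proof is in the Appendix.

**Lemma 2.1.** *For any capacities and possibly incomplete lists, every resident weakly prefers the resident-optimal stable matching to any envy-free matching. In particular, raising capacities harms no resident.*

### 2.1 Problem Definition

For $\mathbf t\in\mathbb Z_+^{\mathcal H}$, let $|\mathbf t|=\sum_jt_j$, and let $M_{\mathbf t}$ be the resident-optimal stable matching for the capacities $\mathbf c+\mathbf t$. This matching assigns every resident. Define
$$
\mathrm{Exc}(M)=\sum_{i\in\mathcal R}\big(\mathrm{rank}_i(M(i))-1\big),\qquad W=\mathrm{Exc}(M_{\mathbf 0}),\qquad \mathrm{Gain}(\mathbf t)=W-\mathrm{Exc}(M_{\mathbf t}).
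$$

> **Problem 1 (Max-Gain HR).**
>
> INSTANCE: An instance $\Gamma$ and an integer budget $1\le B\le n$.
>
> GOAL: Find $\mathbf t\in\mathbb Z_+^{\mathcal H}$ with $|\mathbf t|\le B$ that maximizes $\mathrm{Gain}(\mathbf t)$.

We call any $\mathbf t$ with $|\mathbf t|\le B$ an *allocation*, and we write $\beta=B/n$. The objective of the expansion problem in [7] is $\mathrm{Exc}+n$, so the two problems have the same optimal allocations.

The *waiting list* of hospital $j$ consists of the residents $i$ who prefer $j$ to $M_{\mathbf 0}(i)$, ordered by $\succ_j$. Resident $i$ is on $w_i=\mathrm{rank}_i(M_{\mathbf 0}(i))-1$ waiting lists. Thus $W=\sum_iw_i$ is also the total length of the waiting lists.

## 3 The Capacity Expansion Problem

Our main results are the following.

**Theorem 3.1.**

1. *Every instance of Max-Gain HR has an allocation with*
$$\mathrm{Gain}(\mathbf t)\ge\Big(\frac{\beta^2}{2}-\frac{\beta^4}{8}\Big)W.$$
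*A Las Vegas algorithm finds such an allocation in expected polynomial time.*
2. *For all $1\le B<n$, there is an instance with $W>0$ whose optimal gain is $\big(\frac{\beta^2}{2}+\frac{\beta}{2n}\big)W$.*

**Theorem 3.2.** *Fix a rational $\beta\in(0,1)$ and a sufficiently small $\varepsilon>0$. Among instances with $B=\beta n$ and $W>0$, it is NP-hard to distinguish those whose optimal gain is at least $(1-\varepsilon)W$ from those whose optimal gain is at most $(\beta^2/2+\varepsilon)W$.*

No gain exceeds $W$, so Theorem 3.1 gives the approximation ratio $\beta^2/2-\beta^4/8$. By Theorem 3.2, a constant ratio above $\beta^2/2$ would imply $\mathrm P=\mathrm{NP}$, or $\mathrm{ZPP}=\mathrm{NP}$ in the case of a Las Vegas algorithm. For $\beta=0.1$, the two bounds differ by a factor $0.9975$.

We begin with the example behind part 2 of Theorem 3.1, since it explains the square.

**The ring.** The residents are the elements of $\mathbb Z_n$. There are hospitals $z_j$ of capacity $0$, for $j\in\mathbb Z_n$, and a hospital $o$ of capacity $n$. The lists are
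$$
i:\ z_{i+1},z_{i+2},\dots,z_{i+n},o\qquad\qquad z_j:\ j,j+1,\dots,j+n-1,
$$
and the list of $o$ is arbitrary. Everyone starts at $o$, so $W=n^2$.

Let $S$ be the set of residents who leave $o$ under some allocation, so that $|S|\le B<n$. A resident $i$ who moves to $z_{i-d}$, with $0\le d<n$, gains $d+1$ positions. By stability, $i-d,\dots,i-1$ then belong to $S$ as well.

List $S$ in cyclic order, starting just after a resident outside $S$. The $s$-th resident in this list has $d+1\le s$. Hence
$$
\sum_{i\in S}(d_i+1)\le\frac{|S|(|S|+1)}2,\tag{1}
$$
where $d_i$ is the offset of resident $i$. Placing all seats at $z_0$ gains $B(B+1)/2$, which is therefore optimal. This proves part 2 of Theorem 3.1.

**Remark 3.3.** The limit $\beta^2/2$ does not depend on zero capacities. Take a ring of length $L$ and replace each resident by $g$ copies, consecutive in every list. Give each $z_j$ one seat and one new resident, who rank each other first. For $B<gL$, the same argument shows that the $s$-th served copy gains at most $1+(s-1)/g$. The gain is thus at most $B+B^2/(2g)$, while $W=gL^2$ and $n=(g+1)L$. For fixed $\beta<1$, the ratio of this bound to $W$ tends to $\beta^2/2$ as $g,L\to\infty$.

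In the ring, it is optimal to expand a single hospital. This is useless when all waiting lists are short, so the algorithm has to handle lists of any length.

### 3.1 Design of the Algorithm

The algorithm chooses whom each hospital admits from its waiting list. The next lemma turns this choice into an allocation.

**Lemma 3.4.** *Suppose that each hospital makes offers to a prefix of its waiting list, and let $S$ be the set of residents who receive an offer. Let $t_j$ be the number of residents whose best offer is from $j$. Then $|\mathbf t|=|S|$, and every resident $i$ weakly prefers $M_{\mathbf t}(i)$ to $M_{\mathbf 0}(i)$ and to each of her offers.*

*Proof.* Let $N$ send each member of $S$ to her best offer and agree with $M_{\mathbf 0}$ elsewhere. This matching respects $\mathbf c+\mathbf t$.

If $i$ prefers $j$ to $N(i)$, then $i$ is on the waiting list of $j$ and has no offer from $j$. Hospital $j$ ranks her below all residents who have its offer. By stability, it also ranks her below all members of $M_{\mathbf 0}(j)$. Thus $N$ is envy-free, and Lemma 2.1 applies. ∎

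If at most $B$ residents have $w_i>0$, then offers to the entire waiting lists give gain $W$. We assume from now on that more than $B$ residents have $w_i>0$.

> **Algorithm 1.** Start with $S=\emptyset$. While $|S|<B$, repeat:
>
> 1. Draw a hospital $j$ uniformly at random, independently of earlier draws.
> 2. Scan the waiting list of $j$ from the top. Each scanned resident receives an offer from $j$, and joins $S$ if she is not yet in it. Interrupt the scan as soon as $|S|=B$.
>
> Return the allocation of Lemma 3.4.

The algorithm stops at the latest when every hospital has been drawn, so it makes $O(m\log m)$ draws in expectation.

### 3.2 Useful Lemmata

Extend the draws to an infinite independent sequence $J_1,J_2,\dots$. The algorithm stops at draw $\tau$, the least $s$ such that the waiting lists of $J_1,\dots,J_s$ together contain at least $B$ residents. Let $T_i$ be the first draw whose waiting list contains $i$, with $T_i=\infty$ if $w_i=0$. Define
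$$
p=\frac{\mathbb E[\tau]}m,\qquad e_i=\frac{\mathbb E[\min(\tau,T_i)]}m>0,\qquad P_i=\Pr[i\in S\text{ at the end}].
$$
Note that $\sum_iP_i=B=\beta n$.

**Lemma 3.5.** *For every resident $i$:*

- *(a) for each hospital $j$, the probability that $i$ joins $S$ during a scan of $j$ is at most $e_i$;*
- *(b) $w_ie_i\le1$;*
- *(c) $(1-P_i)\,p\le e_i\le p$.*

*Proof.* The event $\{\min(\tau,T_i)\ge s\}$ depends only on $J_1,\dots,J_{s-1}$. Therefore, if $i$ is on the waiting list of $j$,
$$
\Pr[T_i\le\tau,\ J_{T_i}=j]=\sum_{s\ge1}\frac{\Pr[\min(\tau,T_i)\ge s]}{m}=e_i .
$$
Resident $i$ can join $S$ during a scan of $j$ only on this event, which proves (a). The events for her $w_i$ waiting lists are disjoint, which proves (b).

The upper bound in (c) is immediate. For the lower bound, condition on $T_i=s<\tau$, an event determined by the first $s$ draws. Let $\tau'$ be the number of further draws needed until their waiting lists, taken alone, contain at least $B$ residents. Then $\tau\le s+\tau'$, and $\tau'$ has the unconditional distribution of $\tau$. It follows that
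$$
\mathbb E[\tau]\le\mathbb E[\min(\tau,T_i)]+\Pr[T_i<\tau]\cdot\mathbb E[\tau].
$$
Every scan before draw $\tau$ is completed, so $\Pr[T_i<\tau]\le P_i$. Dividing by $m$ gives (c). ∎

Parts (b) and (c) show that a resident on many more than $1/p$ waiting lists is served with probability close to one. The next lemma turns this into the estimate we need.

**Lemma 3.6.** *Let $r=\beta^2-\beta^4/4$. Then $\sum_iP_i^2/e_i\ge rW$.*

*Proof.* Put $\mu=2\beta+\beta^2$. Then $1+\mu=(1+\beta)^2$ and $\mu\beta-r=\mu^2/4$. For $P\in[0,1]$, consider the affine function
$$f(x)=P^2-r-\mu x(P-\beta).$$
Direct expansion gives
$$
f(1)=\Big(P-\frac\mu2\Big)^2,\qquad f(1-P)=\Big((1+\beta)P-\frac\mu2\Big)^2 .
$$
Thus $f\ge0$ on $[1-P,1]$. By Lemma 3.5(c), we may take $P=P_i$ and $x=e_i/p$. Dividing by $e_i$, we obtain
$$
\frac{P_i^2}{e_i}\ge\frac r{e_i}+\frac\mu p\,(P_i-\beta).
$$
Now sum over $i$. The last terms cancel because $\sum_iP_i=\beta n$, and $1/e_i\ge w_i$ by Lemma 3.5(b). ∎

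### 3.3 The Quadratic Guarantee

*Proof of Theorem 3.1, part 1.* If $i$ joins $S$ during a scan of $j$, set $H_i=\mathrm{rank}_i(M_{\mathbf 0}(i))-\mathrm{rank}_i(j)$. If she never joins, set $H_i=0$. By Lemma 3.4, $\mathrm{Gain}(\mathbf t)\ge\sum_iH_i$.

Each positive value of $H_i$ corresponds to one hospital. Lemma 3.5(a) therefore gives $\Pr[H_i>k]\ge(P_i-ke_i)^+$ for every integer $k\ge0$. The function $y\mapsto(P_i-ye_i)^+$ is convex, so the trapezoid rule overestimates its integral. Hence
$$
\mathbb E[H_i]\ge\sum_{k\ge0}(P_i-ke_i)^+\ge\int_0^\infty(P_i-ye_i)^+\,dy+\frac{P_i}2=\frac{P_i^2}{2e_i}+\frac{P_i}2 .
$$
By Lemma 3.6,
$$\mathbb E[\mathrm{Gain}(\mathbf t)]\ge \frac{rW}2+\frac B2.$$

Since the gain is at most $W$, it is at least $rW/2$ with probability at least $B/(2W)\ge1/(2nm)$. We repeat Algorithm 1, evaluating each output with DA, until this happens. ∎

**Remark 3.7.** For $B=n-1$, the ring is exactly the worst case. Choose a resident $u$, and let each hospital make offers to the longest prefix of its waiting list that avoids $u$. Let $x_{ui}$ count the waiting lists that contain both $u$ and $i$, with $u$ first. By Lemma 3.4, the remaining excess rank is at most $w_u+\sum_{i\ne u}x_{ui}$. Since $x_{ui}+x_{iu}\le(w_u+w_i)/2$, the average of this quantity over $u$ is at most $(n+1)W/(2n)$. Some choice of $u$ therefore gains at least $(n-1)W/(2n)=B(B+1)W/(2n^2)$.

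### 3.4 Design of the Hard Instance

We now prove Theorem 3.2. We take a ring and pair its residents, so that the two members of a pair obtain their first choices by exchanging seats. Other residents block these exchanges. Removing the blockers takes the entire budget and forces the planner to choose a hitting set, and only a small hitting set unblocks many pairs.

Write $\beta=a/b$ with integers $0<a<b$. Fix $\delta>0$ such that $1/\delta$ is an integer, $5\delta\le\varepsilon$, and $\beta+3\delta<1$.

An instance of Hitting Set consists of nonempty sets $F_1,\dots,F_q\subseteq X$ and an integer $1\le k\le|X|$. A hitting set is a subset of $X$ that meets every $F_\ell$. For every constant $C$, it is NP-hard to distinguish the following two cases [6, 11]:

- YES: some hitting set has size at most $k$.
- NO: every hitting set has size greater than $Ck$.

We take $C=2/\delta^2$. The next lemma, a routine use of pairwise independence, is proved in the Appendix.

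**Lemma 3.8.** *In polynomial time, one can construct a list of $D\ge1/\delta$ subsets of $X$, called tests, with the following property. Every subset of $X$ of size at most $k$ meets at most $\delta D$ tests, and every subset of size greater than $Ck$ meets at least $(1-\delta)D$ tests.*

Let $Q=\sum_\ell|F_\ell|$, $L=2bDQ$ and $\lambda=4/\delta$.

**Residents.**

- The *ring residents* are the elements of $\mathbb Z_L$. They are divided into pairs $\{i,\bar\imath\}$. Each test is attached to $bQ$ pairs, and $E(i)=E(\bar\imath)$ denotes the test of a pair. A fraction $\beta$ of the pairs are *unfunded*, and the others are *funded*.
- There is a *selector* $s_{\ell,v}$ for each $1\le\ell\le q$ and $v\in F_\ell$.
- There are $|F_\ell|-1$ *guards* of type $\ell$ for each $1\le\ell\le q$, and $(a-1)Q+q$ guards of type $0$. This makes $aQ$ guards in total.
- There are $(b-a-1)Q$ *idle* residents.

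**Hospitals and capacities.**

- For each $i\in\mathbb Z_L$, hospital $y_i$ has capacity $1$ if $i$ is funded and $0$ otherwise. Let $\mathcal Y$ be the set of these hospitals.
- For each $j\in\mathbb Z_L$, a *block* $\mathcal Z_j$ consists of $\lambda$ hospitals of capacity $0$.
- For each selector, hospital $u_{\ell,v}$ has capacity $0$.
- Hospital $x_\ell$ has capacity $|F_\ell|$ for $1\le\ell\le q$, and $x_0$ has capacity $0$.
- Hospital $o$ has capacity $n$.

**Preference lists.** Sets are ordered arbitrarily, and agents who are not displayed follow in arbitrary order. The residents' lists begin as follows:
$$
\begin{aligned}
\text{funded }i&:\quad y_{\bar\imath},\ \mathcal Z_{i+1},\dots,\mathcal Z_{i+L},\ y_i\\
\text{unfunded }i&:\quad y_{\bar\imath},\ \mathcal Z_{i+1},\dots,\mathcal Z_{i+L},\ y_i,\ \mathcal Y\setminus\{y_i,y_{\bar\imath}\},\ o\\
s_{\ell,v}&:\quad u_{\ell,v},\ \{y_i:v\in E(i)\},\ x_\ell\\
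\text{guard of type }\ell&:\quad x_\ell,\ \mathcal Y,\ o\\
\text{idle resident}&:\quad o
\end{aligned}
$$
Hospital $y_i$ ranks $i$ first and $\bar\imath$ last among all residents. For $\ell\ge1$, hospital $x_\ell$ ranks the selectors $s_{\ell,v}$ first. Each hospital in $\mathcal Z_j$ starts its list with $j,j+1,\dots,j+L-1$. All other lists are arbitrary.

**Budget.** There are $n=L+bQ\le(1+\delta)L$ residents, and we set $B=\beta n=\beta L+aQ$. This is exactly the number of unfunded residents plus the number of guards.

### 3.5 Beating the Guarantee is NP-hard

Call the last displayed hospital in a resident's list her *base*. Sending everyone to her base respects $\mathbf c$. This matching is envy-free, since nobody prefers $o$ to her base and every other nonempty hospital holds its favorite residents. By Lemma 2.1, nobody is below her base in any $M_{\mathbf t}$. In particular, funded residents and selectors are never at $o$.

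**Lemma 3.9.** *Let $\mathbf t$ be an allocation. If some ring resident has her first choice in $M_{\mathbf t}$, then $|\mathbf t|=B$ and every seat outside $o$ is occupied.*

*Proof.* Suppose that $\bar\imath$ is at $y_i$, which ranks her last. An unfunded resident or a guard at $o$ would form a blocking pair with $y_i$. Hence all $B$ of them are outside $o$. The funded residents and the selectors are also outside $o$, and their number equals the initial number of seats outside $o$. Counting seats proves both claims. ∎

Write $\mathrm{Exc}=\mathrm{Exc}_Z+\mathrm{Exc}'$, where $\mathrm{Exc}_Z(M)$ counts the pairs $(i,z)$ such that $z$ belongs to a block and $i$ prefers $z$ to $M(i)$. In $M_{\mathbf t}$, only ring residents contribute to $\mathrm{Exc}_Z$. There are at most $2L$ residents, and there are $L+Q+q+2\le2L$ hospitals outside the blocks. Therefore
$$
0\le\mathrm{Exc}'\le4L^2=\delta\lambda L^2.\tag{2}
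$$
In $M_{\mathbf 0}$, the blocks are empty, and no ring resident has her first choice by Lemma 3.9. Consequently,
$$
W\ge\mathrm{Exc}_Z(M_{\mathbf 0})=\lambda L^2.\tag{3}
$$

**Lemma 3.10.** *In the YES case, some allocation has gain at least $(1-2\delta)W$.*

*Proof.* Let $I$ be a hitting set with $|I|\le k$, and choose $v_\ell\in I\cap F_\ell$ for each $\ell$. Place the extra seats as follows:

- one at each $u_{\ell,v}$ with $v\ne v_\ell$;
- $(a-1)Q+q$ at $x_0$;
- one at $y_i$ for each unfunded $i$.

The total is $(Q-q)+(a-1)Q+q+\beta L=B$.

Define a matching $N$ for these capacities. Each guard gets her first choice. Selector $s_{\ell,v_\ell}$ stays at $x_\ell$, and the other selectors get their first choices. Idle residents stay at $o$. A ring resident $i$ goes to $y_{\bar\imath}$ if $E(i)\cap I=\emptyset$, and to $y_i$ otherwise.

A hospital that some resident prefers to her assignment in $N$ is of one of three kinds: a block hospital, some $u_{\ell,v_\ell}$, or some $y_i$ with $E(i)\cap I\ne\emptyset$. Those of the first two kinds are empty, and those of the third kind hold their favorite resident. Thus $N$ is envy-free.

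By Lemma 3.8, at most $\delta L$ ring residents miss their first choice in $N$. Lemma 2.1, together with (2) and (3), gives
$$\mathrm{Exc}(M_{\mathbf t})\le\delta L\cdot\lambda L+\delta\lambda L^2\le2\delta W.\qquad∎$$

**Lemma 3.11.** *In the NO case, every allocation has gain at most $(\beta^2/2+5\delta)W$.*

*Proof.* We first show that at most $\delta L$ ring residents have their first choice in $M_{\mathbf t}$. Suppose that at least one does.

By Lemma 3.9, each $x_\ell$ with $\ell\ge1$ holds at least $|F_\ell|$ residents. Only its selectors and its $|F_\ell|-1$ guards rank it at or above their base. Hence it holds some selector $s_{\ell,v_\ell}$. The set $I=\{v_1,\dots,v_q\}$ is a hitting set, so $|I|>Ck$, and $I$ meets at least $(1-\delta)D$ tests.

If $v_\ell\in E(i)$, then $\bar\imath$ is not at $y_i$, because otherwise $(s_{\ell,v_\ell},y_i)$ would be a blocking pair. This proves the claim.

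Now let $S$ be the set of ring residents who are in a block or at their first choice. The blocks have at most $B$ seats, so
$$|S|\le B+\delta L\le(\beta+2\delta)L<L.$$

Suppose that $i$ is in the block $\mathcal Z_{i-d}$, where $0\le d<L$. Her contribution to $\mathrm{Exc}_Z$ has dropped by at most $\lambda(d+1)$. By stability, $i-d,\dots,i-1$ belong to $S$. The argument for (1) bounds the total drop for these residents by $\lambda|S|(|S|+1)/2$. Since $\delta L\ge1$, this is at most $\lambda(\beta+3\delta)^2L^2/2$.

The ring residents at their first choice lower $\mathrm{Exc}_Z$ by at most $\delta\lambda L^2$. By (2), $\mathrm{Exc}'$ drops by at most the same amount. Using (3) and $\beta+3\delta<1$, we conclude that
$$
\mathrm{Gain}(\mathbf t)\le\Big(\frac{(\beta+3\delta)^2}2+2\delta\Big)\lambda L^2\le\Big(\frac{\beta^2}2+5\delta\Big)W.\qquad∎
$$

*Proof of Theorem 3.2.* For fixed $\beta$ and $\varepsilon$, the construction takes polynomial time. It has $B=\beta n$, and $W>0$ by (3). Since $5\delta\le\varepsilon$, Lemmas 3.10 and 3.11 give the required gap. ∎

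## 4 The Capacity Reduction Problem

One might hope that a few well-chosen cuts always cause only a small loss. The next theorem shows that cuts are free up to a point, after which a single cut can do the greatest possible harm.

**Theorem 4.1.**

1. *If $B\le\sum_jc_j-n$, then one can find in polynomial time $B$ seats whose removal leaves the resident-optimal stable matching unchanged.*
2. *For every $n\ge2$, there is an instance with $n$ hospitals of capacity $1$ in which every resident has her first choice, but removing any one seat leaves one resident unassigned and sends all others to their last choice.*

*Proof.* For part 1, remove $B$ seats that are empty in $M_{\mathbf 0}$. The matching $M_{\mathbf 0}$ remains feasible and envy-free, so nobody loses, by Lemma 2.1. By the same lemma, nobody gains.

For part 2, we use the classical cyclic instance (see [15]), with indices in $\mathbb Z_n$:
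$$
i:\ j_i,j_{i+1},\dots,j_{i+n-1}\qquad\qquad j_h:\ h+1,h+2,\dots,h+n.
$$
The first choices are distinct, so everyone initially obtains hers. After a seat is removed, some resident is unassigned, and by symmetry we may call her $0$. Hospital $j_{-1}$ ranks her first, so it must be the one that lost its seat.

For $d=2,\dots,n$, stability requires $j_{-d}$ to hold a resident that it prefers to $0$, that is, one of $1-d,\dots,-1$. By induction on $d$, it holds $1-d$. The last choice of this resident is $j_{-d}$. ∎

Part 2 is a worst-case counterpart of the effect of a one-seat shortage in random markets [4].

**Remark 4.2.** The reduction problem in [7, Problem 2] assumes complete lists and $B\le\sum_jc_j-n$, with all residents to remain assigned. Part 1 solves it in polynomial time. Unless $\mathrm P=\mathrm{NP}$, the hardness stated in [7, Theorem 4.1] therefore needs a different formulation, such as one that protects some hospitals from cuts. None of our proofs relies on a result of [7].

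## 5 Extensions

So far, the benchmark has been the initial stable matching. We now use a stronger one. Let $M^*$ minimize $\mathrm{Exc}$ among all matchings, stable or not, that respect $\mathbf c$ and assign every resident. It can be computed by minimum-cost flow. Write $W^*=\mathrm{Exc}(M^*)$. We ask how many seats bring a stable matching within a constant factor of $W^*$.

**Theorem 5.1.**

1. *If $n/2<B\le n$, a deterministic polynomial-time algorithm finds an allocation with $\mathrm{Exc}(M_{\mathbf t})\le\frac{2B}{2B-n}\,W^*$.*
2. *Consider the supremum of $\min_{|\mathbf t|\le B}\mathrm{Exc}(M_{\mathbf t})/W^*$ over instances with $n$ residents, any number of hospitals, and $W^*>0$. It is infinite if $B\le n/2-1$, and at least $\frac{n-B-1}{2B-n+2}$ if $n/2-1<B\le n-2$. This holds even if all hospitals have the same list.*

For $B=(1/2+\eta)n$ with fixed $0<\eta<1/2$, the worst-case factor thus lies between $\frac1{4\eta}-\frac12-o(1)$ and $\frac1{2\eta}+1$ as $n\to\infty$.

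For $O\subseteq\mathcal H$, let $g_i(O)$ be the number of hospitals that $i$ prefers to every member of $O$, with $g_i(\emptyset)=m$. We need a weighted analogue of the random-committee bound in [16]. It is proved in the Appendix by pipage rounding [3].

**Lemma 5.2.** *Let the hospitals have costs $a_j\ge0$ with sum $A$. For any $\gamma>0$ and $V\subseteq\mathcal R$, one can find in polynomial time a set $O\subseteq\mathcal H$ of cost at most $\gamma$ such that $\sum_{i\in V}g_i(O)\le2|V|A/\gamma$.*

*Proof of Theorem 5.1, part 1.* Truncate the list of each resident $i$ just after $M^*(i)$. Run DA with capacities $\mathbf c$, and let $V$ be the set of unassigned residents. For each $i\in V$, hospital $M^*(i)$ is full. Thus $|V|$ is at most the total capacity of the full hospitals, which is at most $n-|V|$. Hence $|V|\le n/2$.

Let $a_j$ be the number of residents who prefer $j$ to their hospital in $M^*$, so that $\sum_ja_j=W^*$. Apply Lemma 5.2 with $\gamma=2B-n$ to obtain $O$. Run DA on the truncated lists again, with $n$ additional seats at every hospital of $O$, and call the result $N_1$. By Lemma 2.1, every resident outside $V$ is assigned in $N_1$.

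Say that $j$ is *available* to $i$ if $j\in O$, or if $j$ ranks $i$ at least as high as some member of $N_1(j)$. Let $N$ send each resident to the best available hospital in her complete list, if there is one.

A hospital that is available to a resident is also available to everyone it prefers to her, so $N$ is envy-free. Moreover, $N$ extends $N_1$, since an assigned resident with a better available hospital would block $N_1$.

Set $t_j=(|N(j)|-c_j)^+$. By Lemma 2.1,
$$
\mathrm{Exc}(M_{\mathbf t})\le W^*+\sum_{i\in V}g_i(O)\le\Big(1+\frac n\gamma\Big)W^*=\frac{2B}{2B-n}\,W^*.
$$

It remains to check the budget. Let $F=\sum_j\min(|N_1(j)|,c_j)$, so that $|\mathbf t|\le n-F$. Let $U$ be the set of residents $i$ who prefer no hospital of $O$ to $M^*(i)$. Since $O$ costs at most $\gamma$, we have $|U|\ge n-\gamma$.

Call $j$ *saturated* if $|N_1(j)|\ge c_j$. At most $F$ residents $i$ have $M^*(i)$ saturated. Every other $i\in U$ is assigned in $N_1$, by stability. Her hospital $j$ is either $M^*(i)$, which is not saturated, or a better one, which is not in $O$. In both cases $|N_1(j)|\le c_j$, so there are at most $F$ such residents.

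Therefore $2F\ge n-\gamma$, and $|\mathbf t|\le(n+\gamma)/2=B$. ∎

*Proof of Theorem 5.1, part 2.* We use integers $k,K\ge1$ and $h\ge0$, with $k+h=B+1$ and $2k+h\le n$. Hospital $y$ has capacity $k$, and $o$ has capacity $n$. The sets $\mathcal Z$ and $\mathcal Z'$ contain $K$ and $kK$ hospitals of capacity $0$, respectively. There are three groups of residents:
$$
\begin{aligned}
G_1\ (k\text{ residents})&:\quad y,\ o,\dots\\
G_2\ (h\text{ residents})&:\quad y,\ \mathcal Z,\ o,\dots\\
G_3\ (k\text{ residents})&:\quad y,\ \mathcal Z,\ \mathcal Z',\ o.
\end{aligned}
$$
The remaining residents rank $o$ first. All hospitals rank $G_1$, then $G_2$, then $G_3$, then the rest.

Sending $G_3$ to $y$ and everyone else to $o$ shows that $W^*\le k+h(K+1)$. Also $W^*>0$, because more than $k$ residents rank $y$ first.

In any $M_{\mathbf t}$, the group $G_1$ is at $y$. If no member of $G_3$ is in $\{y\}\cup\mathcal Z$, then $\mathrm{Exc}(M_{\mathbf t})\ge kK$. Otherwise, stability places all of $G_2$ outside $o$. There are at most $k+B<2k+h$ seats outside $o$, so some member of $G_3$ is at $o$. Again $\mathrm{Exc}(M_{\mathbf t})\ge kK$.

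The ratio is therefore at least $kK/(k+h(K+1))$. If $B\le n/2-1$, take $h=0$ and $k=B+1$. Otherwise, take $k=n-B-1$ and $h=2B-n+2$. Letting $K\to\infty$ proves both claims. ∎

## 6 Conclusions

Stability lowers the guaranteed return on $\beta n$ extra seats from a fraction $\beta$ of the excess rank to about $\beta^2/2$. Serving waiting lists in random order attains this return up to a factor $1-\beta^2/4$. For fixed $\beta<1$, exceeding it by a constant is NP-hard, even when almost the entire excess rank can be removed.

Three questions remain. We have not determined the lower-order term in Theorem 3.1, although Remark 3.7 settles the case $B=n-1$. We do not know whether the same guarantee can be reached deterministically in polynomial time. Finally, the two bounds of Theorem 5.1 differ by a factor of about two near the threshold.

## A Missing Proofs

### A.1 Proof of Lemma 2.1

Let $N$ be envy-free. Suppose that, during resident-proposing DA, some resident $i$ is rejected by $j=N(i)$, and consider the first such rejection.

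At that moment, $j$ holds $c_j$ residents whom it prefers to $i$. Since $i\in N(j)$ and $|N(j)|\le c_j$, one of them, say $i'$, is not in $N(j)$. Either $i'$ is unassigned in $N$, or she has not yet been rejected by $N(i')$. In both cases she prefers $j$ to $N(i')$. This contradicts envy-freeness.

The second claim follows because a stable matching remains feasible and envy-free when capacities increase. ∎

### A.2 Proof of Lemma 3.8

Choose a prime $\rho$ between $\max(|X|,k/\delta)$ and twice that number, and identify $X$ with a subset of $\mathbb F_\rho$. Let $u=\lfloor\delta\rho/k\rfloor\ge1$, so that $\delta/(2k)\le u/\rho\le\delta/k$. For each $(\xi,\zeta)\in\mathbb F_\rho^2$, define the test
$$\{v\in X:\ \xi v+\zeta\in\{0,\dots,u-1\}\}.$$
There are $D=\rho^2\ge1/\delta$ tests. The elements of $X$ belong to a uniformly random test pairwise independently, each with probability $u/\rho$.

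A set of size at most $k$ meets this test with probability at most $ku/\rho\le\delta$. For a set of size greater than $Ck$, the size of the intersection has mean $\nu\ge C\delta/2=1/\delta$ and variance at most $\nu$. By Chebyshev's inequality, the intersection is empty with probability at most $1/\nu\le\delta$. ∎

### A.3 Proof of Lemma 5.2

For $x\in[0,1]^{\mathcal H}$, define
$$
\Phi(x)=\sum_{i\in V}\sum_{d=1}^m\ \prod_{j:\,\mathrm{rank}_i(j)\le d}(1-x_j).
$$
This function is nonincreasing in each coordinate. At the indicator vector of a set $O$, it equals $\sum_{i\in V}g_i(O)$.

Call $j$ *heavy* if $a_j>\gamma/2$, and *light* otherwise. Let $A_h$ and $A_l$ be the total costs of the two classes. Start with $x_j=0$ on heavy hospitals and $x_j=\theta:=\min(1,\gamma/(2A_l))$ on light ones, taking $\theta=1$ if $A_l=0$. Then $\sum_ja_jx_j\le\gamma/2$.

Fix a resident. The terms whose $d$-th hospital is heavy sum to at most the number of heavy hospitals, which is at most $2A_h/\gamma$. The other terms sum to at most $\sum_{s\ge1}(1-\theta)^s\le2A_l/\gamma$. Hence $\Phi(x)\le2|V|A/\gamma$.

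Raise every coordinate with $a_j=0$ to $1$. While two coordinates $x_j,x_{j'}$ are fractional, move them in opposite directions, keeping $\sum_ja_jx_j$ fixed. With the other coordinates fixed, $\Phi$ is bilinear in $x_j,x_{j'}$, and the coefficient of $x_jx_{j'}$ is nonnegative. Thus $\Phi$ is concave along this line. At one endpoint of the feasible segment, $\Phi$ has not increased and one more coordinate is integral.

At most one fractional coordinate remains, and it belongs to a light hospital. Rounding it up does not increase $\Phi$ and leaves the total cost at most $\gamma$. ∎
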